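# The Factor 4 Is Optimal for the Rectangle Escape Problem Unless P = NP

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Rectangle Escape Problem (REP) asks to extend each of $n$ rectangles to a side of an enclosing region so that the maximum density is as small as possible. Ma, Kong, Wong and Young gave a 4-approximation algorithm, and the best known hardness result excludes only ratios below 3/2. We close this gap. For every fixed $\varepsilon>0$, approximating REP within $4-\varepsilon$ is NP-hard, even for pairwise disjoint squares. More precisely, for every sufficiently large fixed $K$, it is NP-hard to distinguish an optimum of at most $K/4+O(\sqrt{K\ln K})$ from an optimum of at least $K$. The same reduction gives the tight hardness factors $3-\varepsilon$ for three escape directions and $2-\varepsilon$ for two adjacent directions. Hence, unless P = NP, the known guarantee can improve only in lower-order terms. For unweighted REP we give such an improvement, to density $4\,OPT-1$ and ratio $4-\Omega(1/\log n)$, as well as an approximation scheme for two opposite directions.**

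## I. Introduction

An instance of REP consists of axis-parallel rectangles inside a rectangular region $R$. Each rectangle must *escape*, which means that it is stretched leftward, rightward, upward or downward until it touches the boundary of $R$. The *density* of a point counts the stretched rectangles that cover it, and the largest density is to be minimized. Ma, Kong, Wong and Young [10] proposed this model for bus routing on printed circuit boards. A rectangle stands for the pin cluster of a bus, and the maximum density is a lower bound on the number of layers.

It is shown in [10] that REP is NP-complete and that rounding a linear program (LP) gives ratio 4, or ratio $\alpha$ when $\alpha$ directions are allowed. Ahmadinejad et al. [2] proved that deciding whether density 2 is achievable is NP-hard, which excludes ratios below $3/2$. They also gave a randomized $(1+\varepsilon)$-approximation for instances whose optimum is at least a large multiple of $\log n$. Later work treats the exact complexity under restricted directions [1] and the variant that maximizes the number of escaping rectangles [5], [7]. To our knowledge, the best bounds on the approximability of REP have remained $3/2$ and $4$.

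This paper proves the following.

- Approximating REP within $4-\varepsilon$ is NP-hard for every fixed $\varepsilon>0$, even for disjoint squares. The corresponding factor is $3-\varepsilon$ for three directions and $2-\varepsilon$ for two adjacent directions. All three bounds match the algorithm of [10].
- Unconditionally, the integrality gap of the LP is exactly 4, 3 and 2 in these three cases.
- For unweighted instances with $\alpha\ge2$ allowed directions, a deterministic polynomial-time algorithm achieves density at most $\alpha\,OPT-1$ and ratio $\alpha-\Omega(1/\log n)$.
- The unweighted problem with two opposite directions has a polynomial-time approximation scheme.

The first item is the main result. The last two are short arguments from known tools that complete the picture.

The reduction borrows three general ideas. It unrolls the strategy of an online adversary into a static arrangement, as Krawczyk and Walczak [8] do for geometric coloring problems. It indexes objects by all functions on a label set, as in the long code [6]. The adversary keeps exponential weights on labels, as in the weighted majority algorithm [9]. A non-geometric precedent for the optimality of a simple threshold rounding is the hardness of $(2+\varepsilon)$-SAT [4]. The only hardness result that we use is that of Label Cover [3], [12].

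Section II fixes notation, Section III proves the hardness result, Section IV treats the LP and the algorithms, and Section V concludes.

## II. Problem Definition

Fix a set $D\subseteq\{\text{Left},\text{Right},\text{Top},\text{Bottom}\}$ of $\alpha\ge2$ allowed directions. All rectangles are closed and axis-parallel.

RECTANGLE ESCAPE WITH DIRECTIONS $D$ ($D$-REP)
INSTANCE: A rectangle $R$ and a nonempty family $S$ of $n$ rectangles contained in it.

QUESTION: Which assignment $\sigma:S\to D$ of escape directions minimizes the maximum density $d_{max}$?

We write $OPT$ for the minimum. REP is the case $\alpha=4$.

Let $\alpha_1$ and $\alpha_2$ be the numbers of horizontal and vertical directions in $D$. We call $D$ *mixed* if $\alpha_1,\alpha_2\ge1$. The only sets that are not mixed are the two pairs of opposite directions.

A set $Y$ lies *beyond $X$ in direction Left* if every $x$-coordinate in $Y$ is smaller than every $x$-coordinate in $X$. The other three directions are treated analogously. A horizontal (vertical) *strip* is a rectangle that spans the full width (height) of $R$.

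## III. Proof of Inapproximability

Throughout this section $D$ is mixed. We consider the following promise problem, where $k<K$ are constants.

GAP VERSION OF $D$-REP
INSTANCE: An instance of $D$-REP with either $OPT\le k$ or $OPT\ge K$.

QUESTION: Is $OPT\le k$?

We reduce from Label Cover.

LABEL COVER
INSTANCE: A bipartite multigraph $(U,V,E)$ with $E\neq\emptyset$, a finite label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$.

QUESTION: A labeling $\lambda:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. What is the largest fraction of edges that one labeling satisfies?

This fraction is the *value* of the instance. The PCP theorem [3] and the parallel repetition theorem [12] give the following.

**Fact 1:** There is an absolute constant $c\ge1$ such that, for every fixed $\delta\in(0,1/2]$, it is NP-hard to distinguish value 1 from value at most $\delta$ on instances with a fixed label set of size at most $\delta^{-c}$.

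### A. The Reduction

Fix an integer $K\ge2$ and put $\delta=1/(144K^3)$. Let $\mathcal L$ be a Label Cover instance with $|\Sigma|\le\delta^{-c}$. Define

$$\eta=\sqrt{\frac{\ln K}{K}},\qquad \Phi_0=2(K+1)|\Sigma|,\qquad g=\Big\lceil \eta K+\frac{2\ln\Phi_0}{\eta}\Big\rceil+5,$$

$$k_1=\frac{\alpha_1K}{\alpha^2}+g,\qquad k_2=\frac{\alpha_2K}{\alpha^2}+g,\qquad T=8K(K+1).$$

Then $0<\eta\le1$ and $\ln\Phi_0=O(\ln K)$. Therefore

$$k_1+k_2=K/\alpha+O(\sqrt{K\ln K}).\tag{1}$$

The construction imitates an adversary who places a square, observes its escape direction, and continues on the side that has just been covered. We place in advance all the squares that this adversary might need, subject to a safety test. The test ensures that a satisfying labeling gives low density. We then show that if $\mathcal L$ has small value, enough squares pass the test for the adversary to reach density $K$.

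The instance $\mathcal R$ is built as follows.

1) Let $R$ be a square. Choose $6^T$ pairwise disjoint horizontal strips and $6^T$ pairwise disjoint vertical strips, called *bands*. In each horizontal band place pairwise disjoint horizontal strips, called *rows*, one *owned* by each $u\in U$. Likewise, in each vertical band place one *column* owned by each $v\in V$. All rows and columns have the same thickness. Initially $S=\emptyset$.

2) Every square added to $S$ will carry a *tag* $(e,\varphi)$, where $e\in E$ and $\varphi:\Sigma\to D$.

   - A row is *safe* if the following holds for every $a\in\Sigma$. When each square meeting the row escapes in direction $\varphi(\pi_e(a))$, computed from its own tag, every point of the row is covered by at most $k_1$ horizontally escaping squares.
   - A column is *safe* if the following holds for every $b\in\Sigma$. When each square meeting the column escapes in direction $\varphi(b)$, every point of the column is covered by at most $k_2$ vertically escaping squares.

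3) Perform $T$ rounds. A *candidate* of a round is a quadruple $(\rho,\gamma,e,\varphi)$, where $\rho$ is a current row, $\gamma$ is a current column, $\rho\cap\gamma$ meets no square of $S$, the edge $e$ joins the owners of $\rho$ and $\gamma$, and $\varphi:\Sigma\to D$ is arbitrary. A round has three steps.

   a) For each candidate, reserve a *private row* inside $\rho$ and a *private column* inside $\gamma$. Also reserve one *spare copy* inside every current row and column. All these strips have equal thickness, parallel ones are pairwise disjoint, and each inherits the owner of its parent.

   b) The square of a candidate is the intersection of its two private strips, tagged $(e,\varphi)$. The candidate is *accepted* if both private strips are safe after this one square is added to $S$.

   c) Add the squares of all accepted candidates to $S$. The new current rows and columns are the spare copies and the private strips of the accepted candidates.

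Induction on the rounds gives the following properties of rows, and the same properties of columns. A square that meets a current row spans its whole height, and the edge in its tag is incident to the row's owner. A spare copy meets exactly the squares that its parent met. The private row of an accepted candidate meets the squares that its parent met, together with the candidate's square and no others. Consequently every current row is safe, and the squares that meet it come from different rounds. Their number is the *depth* of the row.

**Lemma 1:** For fixed $K$, the instance $\mathcal R$ is constructed in polynomial time and consists of pairwise disjoint squares. If a horizontal line meets some square, then its part in $R$ lies in a row which, at the end of some round, was safe and met exactly the squares that the line meets in $\mathcal R$. The same holds for vertical lines and columns.

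*Proof:* A round that starts with $Q$ rows and columns has $C\le Q^2|E|4^{|\Sigma|}$ candidates and ends with at most $Q+2C$ rows and columns. The reserved strips can be obtained by cutting every current strip into $2C+3$ equal slices and using only even-numbered slices. Safety can be tested in polynomial time. Since $T$ and $|\Sigma|$ are bounded by constants, the running time and the coordinate lengths are polynomial.

A new square avoids the older squares by the definition of a candidate. Squares of the same round lie in disjoint rows.

Finally, given a horizontal line, take the most recently created square that it meets. Consider the private row of this square at the end of the round that created it. The line runs through this row, and all squares that meet the line already exist at that time. Conversely, every square that meets the row at that time spans its height and so meets the line. ■

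**Lemma 2:** If $\mathcal L$ has value 1, then $OPT\le k_1+k_2$.

*Proof:* Let $\lambda$ satisfy all edges. Let a square with tag $(e,\varphi)$, where $e=(u,v)$, escape in direction $\varphi(\lambda(v))=\varphi(\pi_e(\lambda(u)))$.

Fix a point $z$. Every horizontally escaping square that covers $z$ meets the horizontal line through $z$. If there is such a square, take the safe row given by Lemma 1, and let $u$ be its owner. All squares of this row escape as prescribed by the single label $\lambda(u)$. Hence at most $k_1$ of them cover $z$ by a horizontal escape. In the same way, at most $k_2$ squares cover $z$ by a vertical escape. ■

### B. A Potential for Rows and Columns

Fix two positive integers $m_1,m_2$ with $m_1+m_2=K+1$, called the *targets*. The adversary will try to reach a row of depth $m_1$ or a column of depth $m_2$. By the Cauchy–Schwarz inequality,

$$Z:=\frac{\alpha_1^2}{m_1}+\frac{\alpha_2^2}{m_2}\ge\frac{\alpha^2}{K+1}.$$

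Put $p_h=\alpha_h/(m_hZ)$ for $h=1,2$. Since $m_h\le K$, we have

$$\alpha_1p_1+\alpha_2p_2=1,\qquad \Big(p_h+\frac1K\Big)m_h\le\frac{\alpha_hK}{\alpha^2}+2\quad(h=1,2).\tag{2}$$

Consider a row with squares $s_1,\dots,s_m$, listed in order of creation. Let $s_i$ have tag $(e_i,\varphi_i)$, and put $f_i=\varphi_i\circ\pi_{e_i}$. A *trace* of the row is a sequence $(d_1,\dots,d_m)$ of horizontal directions in $D$ such that $s_{i'}$ lies beyond $s_i$ in direction $d_i$ whenever $i<i'$. This condition does not restrict $d_m$.

Given a trace, for $a\in\Sigma$, $j\in\{0,\dots,K\}$ and $d\in\{\text{Left},\text{Right}\}$ define

$$\tau_i(j,d)=\begin{cases}d_i&\text{if } i\le j,\\ d&\text{if } i>j,\end{cases}\qquad N(a,j,d)=\big|\{i\le m: f_i(a)=\tau_i(j,d)\}\big|.$$

The *potential* of the trace is

$$\Phi=\sum_{a,j,d}(1+\eta)^{N(a,j,d)}.$$

It depends only on the tags and the directions $d_i$. The trace is *light* if

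$$m\le m_1\quad\text{and}\quad\Phi\le\Phi_0\exp\big(\eta(p_1+1/K)m\big).$$

The empty trace has potential $\Phi_0$, so it is light. The *belief* of a trace is the probability distribution on $\Sigma$ that gives $a$ the mass $\sum_{j,d}(1+\eta)^{N(a,j,d)}/\Phi$.

For columns we use the same definitions with vertical directions, with $f_i=\varphi_i$, and with $m_2,p_2$ in place of $m_1,p_1$.

**Lemma 3:** A row or column that has a light trace is safe.

*Proof:* We give the proof for a row; the proof for a column is the same. Every term of the potential is at most $\Phi$. Using (2), $\ln(1+\eta)\ge\eta/(1+\eta)$ and $\eta\le1$, we obtain

$$N(a,j,d)\le(1+\eta)\Big(\frac{\ln\Phi_0}{\eta}+\frac{\alpha_1K}{\alpha^2}+2\Big)\le\frac{\alpha_1K}{\alpha^2}+\eta K+\frac{2\ln\Phi_0}{\eta}+4\le k_1-1.$$

Fix a label $a$ and a point $z$ of the row, and let each $s_i$ escape in direction $f_i(a)$. Let $j\in\{0,\dots,m\}$ be the largest index such that $z$ lies beyond $s_i$ in direction $d_i$ for all $i\le j$. For $i\le j$, a horizontal escape of $s_i$ covers $z$ only if $f_i(a)=d_i$. If $j=m$, then at most $N(a,m,\text{Left})$ horizontal escapes cover $z$, and we are done.

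Otherwise, let $d$ be the direction opposite to $d_{j+1}$. Every $s_i$ with $i>j+1$ lies beyond $s_{j+1}$ in direction $d_{j+1}$, while $z$ does not. So a horizontal escape of such an $s_i$ covers $z$ only if $f_i(a)=d$. Allowing one more for $s_{j+1}$, at most $N(a,j,d)+1\le k_1$ horizontal escapes cover $z$. ■

The next lemma shows that a row and a column can share a new square cheaply if their beliefs rarely agree.

**Lemma 4:** Take a row and a column, each with a trace, whose owners are joined by an edge $e$. Let $\mu$ be the distribution of $\pi_e(a)$ when $a$ is drawn from the belief of the row, and let $\nu$ be the belief of the column. Suppose that

$$\sum_{b\in\Sigma}\mu(b)\nu(b)\le2\delta.$$

Then there is a map $\varphi:\Sigma\to D$ with both of the following properties.

- Appending the tag $(e,\varphi)$ and any horizontal direction of $D$ to the trace of the row multiplies its potential by at most $1+\eta(p_1+1/K)$.
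- Appending the tag $(e,\varphi)$ and any vertical direction of $D$ to the trace of the column multiplies its potential by at most $1+\eta(p_2+1/K)$.

*Proof:* Let the row have depth $m$, and fix the appended direction $d_{m+1}$. The counter $N(a,j,d)$ grows by one if $\varphi(\pi_e(a))=\tau_{m+1}(j,d)$, and is otherwise unchanged. So the potential is multiplied by

$$1+\eta\sum_{b\in\Sigma}w(b,\varphi(b)),$$

where $w(b,d')$ is the sum of $(1+\eta)^{N(a,j,d)}/\Phi$ over all triples $(a,j,d)$ with $\pi_e(a)=b$ and $\tau_{m+1}(j,d)=d'$. We call $\sum_b w(b,\varphi(b))$ a *row cost*. The weights $w$ are nonnegative and do not depend on $\varphi$. They vanish on vertical directions and satisfy $\sum_{d'\in D}w(b,d')\le\mu(b)$.

*Column costs* are defined in the same way. Their weights vanish on horizontal directions and satisfy $\sum_{d'\in D}w(b,d')\le\nu(b)$. There is one cost for each appended direction, so there are $\alpha\le4$ costs in all.

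Put $\theta=1/(36K^2)$, and let

$$A=\{b:\mu(b)>\theta\},\qquad B=\{b\notin A:\nu(b)>\theta\}.$$

By hypothesis, both $\nu(A)$ and $\mu(B)$ are at most $2\delta/\theta=1/(2K)$. Let $\varphi$ send $A$ to a vertical direction of $D$, and $B$ to a horizontal direction of $D$. Then $A$ contributes nothing to a row cost, and $B$ contributes nothing to a column cost. Hence $A\cup B$ contributes at most $1/(2K)$ to each cost.

For each remaining label $b$, choose $\varphi(b)$ independently at random. Give each horizontal direction of $D$ probability $p_1$, and each vertical direction probability $p_2$. These probabilities sum to 1 by (2).

The contribution of the remaining labels to a row cost has mean at most $p_1$. It is a sum of independent terms, and the term for $b$ lies in $[0,\mu(b)]$ with $\mu(b)\le\theta$. Its variance is therefore at most $\theta$. By Chebyshev's inequality, it exceeds $p_1+3\sqrt\theta=p_1+1/(2K)$ with probability at most $1/9$. The same holds for a column cost, with $\nu$ and $p_2$.

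Since $4/9<1$, some $\varphi$ makes every row cost at most $p_1+1/K$ and every column cost at most $p_2+1/K$. ■

### C. Instances of Small Value

Assume now that $\mathcal L$ has value at most $\delta$. Fix an arbitrary escape solution $\sigma$ of the finished instance $\mathcal R$. We replay the construction to find a point of density at least $K$.

Let $\mathcal G$ be a set of vertical bands. A row *focuses on* $\mathcal G$ if

- the directions that $\sigma$ gives to its squares form a trace, and
- for each of its squares $s$, every band of $\mathcal G$ lies beyond $s$ in direction $\sigma(s)$.

In that case the intersection of the row with any band of $\mathcal G$ is covered by the escapes of all its squares. The row is *good for* $\mathcal G$ if, in addition, this trace is light.

Both properties pass to spare copies and to subsets of $\mathcal G$. Focusing does not depend on the targets. A row of depth 0 is good for every $\mathcal G$ and all targets. Because of the spare copies, every horizontal band always contains a row of depth 0 for each owner.

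A *team for* $\mathcal G$ in a horizontal band is a choice, for each $u\in U$, of a current row $\rho_u$ in that band that is owned by $u$ and good for $\mathcal G$. The *score* of the team is $\infty$ if some $\rho_u$ has depth $m_1$. Otherwise the score is

$$\frac1{|E|}\sum_{e=(u,v)\in E}\operatorname{depth}(\rho_u),$$

which is less than $m_1$. We define the same notions for columns, using sets $\mathcal H$ of horizontal bands, owners in $V$, and the target $m_2$.

**Lemma 5:** Let $H\in\mathcal H$ and $G\in\mathcal G$. Suppose that just before some round, $H$ has a team for $\mathcal G$ of score at least $A_1$, and $G$ has a team for $\mathcal H$ of score at least $A_2$. Then there is a direction $d\in D$ such that one of the following holds after the round.

- $d$ is horizontal, and $H$ has a team of score at least $A_1+1/8$ for the set of bands of $\mathcal G$ that lie beyond $G$ in direction $d$.
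- $d$ is vertical, and $G$ has a team of score at least $A_2+1/8$ for the set of bands of $\mathcal H$ that lie beyond $H$ in direction $d$.

*Proof:* If the team in $H$ has infinite score, take its spare copies and any horizontal $d\in D$. The case of infinite score in $G$ is symmetric. So assume that the team rows $\rho_u$ have depth less than $m_1$ and the team columns $\gamma_v$ have depth less than $m_2$.

Label each vertex independently according to the belief of its team member. An edge $e=(u,v)$ is then satisfied with probability $\sum_b\mu(b)\nu(b)$, where $\mu$ and $\nu$ are as in Lemma 4 for $\rho_u$, $\gamma_v$ and $e$. The average of these probabilities over all edges is at most the value of $\mathcal L$, hence at most $\delta$. By Markov's inequality, at least half of the edges satisfy the hypothesis of Lemma 4.

Take such an edge $e=(u,v)$, and let $\varphi$ be the map given by Lemma 4. All squares of $\rho_u$ are disjoint from $G$, because $\rho_u$ focuses on $\mathcal G$. As $\gamma_v\subseteq G$, the quadruple $(\rho_u,\gamma_v,e,\varphi)$ is a candidate.

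Its square $s_e$ lies in $H\cap G$. So $s_e$ lies beyond every square $s$ of $\rho_u$ or $\gamma_v$ in direction $\sigma(s)$. Appending any horizontal direction of $D$ to the trace of $\rho_u$ therefore gives a trace of the private row. This trace is light by Lemma 4 and the inequality $1+x\le\exp(x)$. Likewise, appending any vertical direction of $D$ to the trace of $\gamma_v$ gives a light trace of the private column. By Lemma 3, both private strips are safe. The candidate is thus accepted, and $\sigma(s_e)$ is defined.

Among these edges, at least $|E|/8$ share the same direction $d=\sigma(s_e)$. Call their set $E'$, and suppose that $d$ is horizontal. For each $e=(u,v)\in E'$, the private row of $s_e$ has depth one more than $\rho_u$, and it is good for the set of bands of $\mathcal G$ beyond $G$ in direction $d$. For every $u$ incident to $E'$, replace $\rho_u$ by one such private row. For every other $u$, take the spare copy of $\rho_u$. The score becomes infinite or grows by at least $|E'|/|E|\ge1/8$. The case of a vertical $d$ is symmetric. ■

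**Lemma 6:** If $\mathcal L$ has value at most $\delta$, then $OPT\ge K$.

*Proof:* Split the $T$ rounds into $K$ *phases* of $8(K+1)$ rounds each. In phase $m$, where $1\le m\le K$, use the targets $m_1=m$ and $m_2=K+1-m$. The targets occur only in the analysis, so we are free to change them between phases.

We maintain a set $\mathcal H$ of horizontal bands and a set $\mathcal G$ of vertical bands. They start as the sets of all bands, they only shrink, and each has size $6^{T-t}$ after $t$ rounds. After $i$ rounds of the current phase, we also have numbers $A_1,A_2$ with $A_1+A_2=i/8$ such that

- every band of $\mathcal H$ has a team for $\mathcal G$ of score at least $A_1$, and
- every band of $\mathcal G$ has a team for $\mathcal H$ of score at least $A_2$.

At the start of a phase this holds with $A_1=A_2=0$, using rows and columns of depth 0.

*One round.* Suppose that $|\mathcal H|=|\mathcal G|=6q$. Order each set geometrically, and call its middle $4q$ bands *inner*. Lemma 5 assigns a direction to each of the $16q^2$ pairs $(H,G)$ of inner bands. Some direction $d$ is assigned to at least $4q^2$ pairs.

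Suppose that $d$ is horizontal; the vertical case is symmetric. Some inner band $G$ occurs in at least $q$ of these pairs. Let $\mathcal H'$ consist of $q$ of its partners. Since $G$ is inner, we can choose a set $\mathcal G'$ of $q$ bands of $\mathcal G$ that lie beyond $G$ in direction $d$.

By Lemma 5, every band of $\mathcal H'$ now has a team for $\mathcal G'$ of score at least $A_1+1/8$. Using spare copies, every band of $\mathcal G'$ has a team for $\mathcal H'$ of score at least $A_2$. So the invariant holds for $\mathcal H'$ and $\mathcal G'$, with $A_1$ increased by $1/8$.

*One phase.* At the end of phase $m$ we have $A_1+A_2=K+1=m_1+m_2$. Hence $A_1\ge m_1$ or $A_2\ge m_2$.

If $A_1\ge m_1$, call the phase a *row phase*. The row teams must then have infinite score, so every band of $\mathcal H$ contains a row of depth $m$ that focuses on $\mathcal G$. If the phase is not a row phase, then every band of $\mathcal G$ contains a column of depth $K+1-m$ that focuses on $\mathcal H$. Through spare copies, either conclusion stays true in all later rounds.

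*The last step.* After round $T$ we have $\mathcal H=\{H\}$ and $\mathcal G=\{G\}$. Let $m$ be the largest index of a row phase, or $m=0$ if there is none. Then $H$ contains a row $\rho$ of depth $m$ that focuses on $\{G\}$.

If $m<K$, then phase $m+1$ is not a row phase, so $G$ contains a column $\gamma$ of depth $K-m$ that focuses on $\{H\}$. If $m=K$, let $\gamma$ be a column of depth 0 in $G$.

Every point of $\rho\cap\gamma$ is covered by the $m$ squares of $\rho$, which escape horizontally, and by the $K-m$ squares of $\gamma$, which escape vertically. Its density is thus at least $K$. As $\sigma$ was arbitrary, $OPT\ge K$. ■

Fact 1, equation (1), and Lemmas 1, 2 and 6 together give the main theorem.

**Theorem 1:** There is an absolute constant $C$ such that, for every mixed $D$ and every sufficiently large fixed integer $K$, it is NP-hard to distinguish instances of $D$-REP with

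$$OPT\le \frac K\alpha+C\sqrt{K\ln K}$$

from instances with $OPT\ge K$. This holds even when $S$ consists of pairwise disjoint squares.

**Corollary 1:** Let $D$ be mixed, and fix $\varepsilon\in(0,1)$ and $\beta\ge0$. Unless P = NP, no polynomial-time algorithm for $D$-REP always returns density at most $(\alpha-\varepsilon)OPT+\beta$. In particular, unless P = NP, REP has no polynomial-time $(4-\varepsilon)$-approximation algorithm.

*Proof:* For large $K$ we have $(\alpha-\varepsilon)(K/\alpha+C\sqrt{K\ln K})+\beta<K$. Such an algorithm would therefore separate the two cases of Theorem 1. ■

Weighted REP contains the unweighted problem, so the ratio 4 proved for it in [10] is also optimal unless P = NP. The dense region in Lemma 6 has nonempty interior, so these results do not depend on whether boundary points count as covered. There is no conflict with the $(1+\varepsilon)$-approximation of [2], because $K$ stays constant while $n$ grows.

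## IV. The Algorithm

We first determine the integrality gap of the LP of [10]. We then improve its rounding in lower-order terms, and finally treat the direction sets that Theorem 1 leaves out. All instances in this section are unweighted.

### A. LP Formulation and Integrality Gap

Draw the lines through all sides of $R$ and of the rectangles in $S$. Let $P$ contain one point from every cell, edge and vertex of this arrangement within $R$. Then $|P|=O(n^2)$, and every solution attains its maximum density on $P$. Write $s^d$ for the rectangle $s$ after it escapes in direction $d$. The relaxation is

$$\begin{array}{lll}\text{Minimize}&d_{max}&\\ \text{Subject to}&\sum_{d\in D}x_{s,d}=1,&s\in S,\\ &\sum_{(s,d):\,z\in s^d}x_{s,d}\le d_{max},&z\in P,\\ &x_{s,d}\ge0,&s\in S,\ d\in D.\end{array}$$

Its optimum, denoted $LP$, satisfies $1\le LP\le OPT$. We call the sum in the second constraint the *load* at $z$. Every point of $R$ has the same load as some point of $P$.

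**Corollary 2:** For every mixed $D$, the supremum of $OPT/LP$ over all instances of $D$-REP equals $\alpha$.

*Proof:* The upper bound is proved in [10]. For the lower bound, fix $K$, and let $\Sigma$ be the integers modulo $1/\delta=144K^3$. Let $U$ and $V$ be single vertices, joined by one edge for each cyclic shift of $\Sigma$. Every labeling satisfies exactly one edge, so the value is $\delta$. By Lemma 6, the resulting instance $\mathcal R$ has $OPT\ge K$.

For a square $s$ with tag $(e,\varphi)$, let $x_{s,d}$ be the fraction of labels $b$ with $\varphi(b)=d$. Since $\pi_e$ is a bijection, this is also the fraction of labels $a$ with $\varphi(\pi_e(a))=d$. At any point, average the safety conditions of the row and the column from Lemma 1 over all labels. This shows that horizontal directions contribute at most $k_1$ to the load, and vertical directions at most $k_2$. By (1), $LP\le K/\alpha+O(\sqrt{K\ln K})$. Now let $K\to\infty$. ■

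### B. Two Rounding Procedures

Fix an optimal LP solution $x$ and a linear order on $D$. *Ordered rounding* sends each $s$ in a direction that maximizes $x_{s,d}$, and resolves ties in favor of the earliest direction. This is the rounding of [10], with ties broken consistently.

**Lemma 7:** Ordered rounding gives density at most $\alpha\lceil LP\rceil-1$.

*Proof:* Let $k=\lceil LP\rceil$, and suppose that a point $z$ is covered at least $\alpha k$ times. The selected variable of each covering rectangle is at least $1/\alpha$, and the load at $z$ is at most $k$. So there are exactly $\alpha k$ covering rectangles, and each of their selected variables equals $1/\alpha$. All variables of these rectangles then equal $1/\alpha$, and all these rectangles escape in the earliest direction $d$.

Move $z$ in the direction opposite to $d$, possibly by distance zero, until it first lies in one of these input rectangles. The new point is still covered by all $\alpha k$ escapes. The rectangle that contains it contributes 1 to its load. That load is thus at least $1+(\alpha k-1)/\alpha>k$, a contradiction. ■

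The second procedure is the randomized rounding applied to REP in [2], made deterministic by Raghavan's method [11]. We include the standard proof.

**Lemma 8:** For every fixed rational $\varepsilon\in(0,1]$, a solution of density at most $(1+\varepsilon)(LP+\varepsilon^{-1}\ln|P|)$ can be found in deterministic polynomial time.

*Proof:* Let each $s$ independently choose $d$ with probability $x_{s,d}$. Let $y_{s,z}$ be the probability that its escape covers $z$, and let $X_z$ be the resulting density at $z$. Then

$$\mathbb E\sum_{z\in P}(1+\varepsilon)^{X_z}=\sum_{z\in P}\prod_{s\in S}(1+\varepsilon y_{s,z})\le|P|\exp(\varepsilon\,LP).$$

Conditional expectations are given by the same product formula. We can therefore fix the directions one at a time without increasing the expectation. The final solution satisfies $d_{max}\ln(1+\varepsilon)\le\ln|P|+\varepsilon\,LP$. The claim follows from $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$. ■

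The algorithm keeps the better of the two solutions.

```
ALGORITHM TWOROUND(D-REP instance):
  1. Compute an optimal solution x of the LP.
  2. Apply ordered rounding to x.
  3. Apply the rounding of Lemma 8 to x, with ε = 1/4.
  4. Output the solution of smaller maximum density.
```

**Theorem 2:** For every $D$ with $\alpha\ge2$, TWOROUND runs in deterministic polynomial time and returns density at most $\alpha\,OPT-1$. Its approximation ratio is $\alpha-\Omega(1/\log n)$.

*Proof:* The first bound follows from Lemma 7, because $\lceil LP\rceil\le OPT$. If $OPT<20\ln|P|$, this bound gives ratio at most $\alpha-1/(20\ln|P|)$. Otherwise step 3 gives density at most $\frac54(OPT+4\ln|P|)\le\frac32OPT$. ■

### C. Two Opposite Directions

The hypothesis that $D$ is mixed cannot be dropped from Theorem 1 unless P = NP. To show this, we combine Lemma 8 with a sweep-line dynamic program of the kind used in [1], [7].

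**Theorem 3:** If $D$ is a pair of opposite directions, then $D$-REP has a deterministic polynomial-time approximation scheme.

*Proof:* By symmetry, let $D=\{\text{Left},\text{Right}\}$. Fix a rational $\varepsilon\in(0,1]$. Let $\omega$ be the largest number of input rectangles met by one horizontal line. In any solution at least half of them cover the same end of that line, so $OPT\ge\omega/2$. If $\omega\ge2\varepsilon^{-2}\ln|P|$, then Lemma 8 gives density at most $(1+\varepsilon)^2OPT$.

Otherwise $2^\omega=n^{O(1/\varepsilon^2)}$, and we solve the instance exactly. Take the horizontal lines through the sides of the rectangles, together with one line between each two consecutive ones. Order these $O(n)$ lines from bottom to top. For each line, list the at most $2^\omega$ assignments to the rectangles that it meets. The cost of an assignment is the maximum density that it produces on that line.

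Join two assignments on consecutive lines if they agree on their common rectangles. Each rectangle meets a consecutive run of lines, so the paths from the first line to the last correspond exactly to the escape solutions. The largest cost on a path is the maximum density of its solution. Dynamic programming finds a path that minimizes this cost in polynomial time. ■

## V. Concluding Remarks

Assuming P ≠ NP, the best constant approximation ratio for rectangle escape is 4 with all four directions, 3 with three directions, and 2 with two adjacent directions. With two opposite directions, the unweighted problem can be approximated within any constant greater than 1. The rounding of Ma, Kong, Wong and Young therefore has the optimal constant whenever both a horizontal and a vertical direction are allowed.

Our hard instances are very large and use squares of widely different sizes, so they are consistent with the good behavior on industrial data reported in [10]. The second-order term remains open. For REP instances with $OPT\le k$, where $k$ is a large constant, density $4k-1$ can be achieved in polynomial time, while Theorem 1 makes density $4k-C'\sqrt{k\ln k}$ NP-hard to achieve for some absolute constant $C'$.
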